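\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\title{Maxima of weighted Rademacher sums and\\ Szarek's inequality in the convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Abs}[1]{\left|#1\right|}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}

\begin{document}
\maketitle

\begin{abstract}
Let $\epsilon_{ij}$ be independent random signs, and let the weights $a_{ij}\in[-1,1]$ satisfy $\sum_i a_{ij}^2\geq n+1$ for each $j$. We show that, for all real $t_1,\dots,t_p$,
\[
\Eb\max_{1\leq j\leq p}\Big|t_j+\sum_i a_{ij}\epsilon_{ij}\Big|
\geq
\Eb\max_{1\leq j\leq p}\Big|t_j+\sum_{i=1}^n\epsilon_{ij}\Big|.
\]
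In fact, a Rademacher sum with coefficients in $[-1,1]$ and variance at least $n+1$ dominates the $n$-step simple random walk in the convex order. The case $n=1$ is Szarek's inequality. For every $n$ the threshold $n+1$ is optimal, already for $p=1$ and $t_1\in\{0,1\}$.
\end{abstract}

\section{Introduction}
Throughout, $\epsilon_i$ and $\epsilon_{ij}$ are independent Rademacher variables, and
\[
S_n=\sum_{i=1}^n\epsilon_i,\qquad
M(n,p)=\Eb\max_{1\leq j\leq p}\Abs{\sum_{i=1}^n\epsilon_{ij}}.
\]
\citet{Chang} proved that
\begin{equation}\label{eq:chang}
\frac{M(n,p)}{n}\geq\min\left\{\frac{255}{256},\ \frac1{\sqrt{2\log2}}\sqrt{\frac{\log(2p)}{n}}\right\},\qquad n,p\geq1,
\end{equation}
and that neither constant can be increased while the other is kept. The second constant comes from $p=1$, where \eqref{eq:chang} is the equal-weight case of the inequality of \citet{Szarek},
\begin{equation}\label{eq:szarek}
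\Eb\Big|\sum_i a_i\epsilon_i\Big|\geq\Big(\frac12\sum_i a_i^2\Big)^{1/2}.
\end{equation}
Since \eqref{eq:szarek} holds for all weights, one may ask how much the restriction to equal weights matters for general $p$. Specifically, how much variance do $p$ independent sums with coefficients in $[-1,1]$ need in order that their expected maximum be at least $M(n,p)$, whatever the value of $p$?

Variance $3n$ is enough: cut each sum into $n$ blocks of variance at least $2$, in the manner of \citet{MS}, and apply \eqref{eq:szarek} to each block. For test functions with a convex second derivative, variance $n$ is enough by the Schur-concavity theorem of \citet{Eaton}, but that theorem fails for the absolute value. For $p=1$, \citet{Haagerup} showed that coefficients in $[-1,1]$ with $\sum_ia_i^2=s$ satisfy
\begin{equation}\label{eq:haagerup}
\Eb\Big|\sum_i a_i\epsilon_i\Big|\geq\frac{2\,\Gamma((s+1)/2)}{\sqrt\pi\,\Gamma(s/2)},
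\end{equation}
which is attained by $S_s$ when $s$ is an even integer. The refinements of \eqref{eq:szarek} by \citet{KST}, \citet{FW}, \citet{Yu} and \citet{Xie} also concern the first absolute moment about zero, whereas a maximum of many sums depends on their far tails.

This note shows that variance $n+1$ is enough for every $p$, and indeed for every convex test function (Theorem~\ref{thm:main}), and that no smaller number has this property (Theorem~\ref{thm:sharp}).

\section{Main results}
For integrable $X$ and $Y$, write $X\preceq Y$ if $\Eb\phi(X)\leq\Eb\phi(Y)$ for every convex $\phi:\Rb\to\Rb$. All Rademacher sums below are finite.

\begin{theorem}\label{thm:main}
Let $n\geq1$. If $\max_i|a_i|\leq1$ and $\sum_ia_i^2\geq n+1$, then
\begin{equation}\label{eq:cx}
S_n\preceq\sum_ia_i\epsilon_i.
\end{equation}
Consequently, if $|a_{ij}|\leq1$ and $\sum_ia_{ij}^2\geq n+1$ for $1\leq j\leq p$, then for all $t_1,\dots,t_p\in\Rb$,
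\begin{equation}\label{eq:max}
\Eb\max_{1\leq j\leq p}\Big|t_j+\sum_i a_{ij}\epsilon_{ij}\Big|
\geq
\Eb\max_{1\leq j\leq p}\Big|t_j+\sum_{i=1}^n\epsilon_{ij}\Big|.
\end{equation}
\end{theorem}

Thus every lower bound for $M(n,p)$, including \eqref{eq:chang}, holds unchanged for all such arrays, with different weights allowed in different columns. For symmetric $S$ the relation $S_1\preceq S$ means $\Eb|S|\geq1$. The case $n=1$ of \eqref{eq:cx} is therefore equivalent to \eqref{eq:szarek}: normalize $\sum_ia_i^2=2$, and note that \eqref{eq:szarek} is trivial if some $|a_i|>1$.

\begin{theorem}\label{thm:sharp}
Let $n\geq1$ and $0<v<n+1$. Put $t=0$ if $n$ is odd and $t=1$ if $n$ is even. There are $a_i\in[0,1]$ with $\sum_ia_i^2=v$ and $\Eb|t+\sum_ia_i\epsilon_i|<\Eb|t+S_n|$.
\end{theorem}

Hence $n+1$ is the exact threshold in \eqref{eq:cx} and \eqref{eq:max} for each $n$. We do not claim that it is the threshold for each fixed choice of $p$ and of the shifts. The first step towards Theorem~\ref{thm:main} is an extension of \eqref{eq:haagerup} to an arbitrary center. Let $\Gamma_\mu,\Gamma'_\nu$ denote independent gamma variables with shapes $\mu,\nu$ and unit scale.

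\begin{theorem}\label{thm:gamma}
Let $S=\sum_ia_i\epsilon_i$ with $\max_i|a_i|\leq1$ and $\sum_ia_i^2=s>0$. For $|t|<s$,
\begin{equation}\label{eq:gamma}
\Eb|S-t|\geq\Eb\big|\Gamma_{(s-t)/2}-\Gamma'_{(s+t)/2}\big|.
\end{equation}
Equality holds if $s$ and $t$ are integers of the same parity and $S=S_s$.
\end{theorem}

At $t=0$ this is \eqref{eq:haagerup}. Finally, equal weights minimize the expected maximum up to a relative error $1/n$, uniformly in $p$, and this order is correct.

\begin{proposition}\label{prop:two}
Let $M_*(n,p)$ be the infimum of $\Eb\max_{j\leq p}|\sum_ia_{ij}\epsilon_{ij}|$ over all arrays with $|a_{ij}|\leq1$ and $\sum_ia_{ij}^2=n$ for each $j$. For all $n,p\geq1$,
\[
1-\frac1n\leq\frac{M_*(n,p)}{M(n,p)}\leq1.
\]
For $p=1$ and odd $n$ the ratio is at most $\sqrt{n/(n+1)}$.
\end{proposition}

\section{Proofs}
Put $\pi_X(t)=\Eb(X-t)_+$. We use the following standard facts \citep[Ch.~3]{SS}. For centered variables, $X\preceq Y$ if and only if $\pi_X\leq\pi_Y$. The order is preserved by adding an independent variable, and $bX\preceq X$ for centered $X$ and $0\leq b\leq1$. Conditioning on $S_m$ gives
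\begin{equation}\label{eq:average}
\frac{a_1+\dots+a_m}{m}\,S_m\preceq\sum_{i=1}^ma_i\epsilon_i.
\end{equation}
If $t$ is an integer with the parity of $m+1$, then $|S_m-t|\geq1$, and therefore
\begin{equation}\label{eq:parity}
\pi_{S_{m+1}}(t)=\pi_{S_m}(t).
\end{equation}
For $\mu,\nu\geq0$ and real $k>0$ define, with $\Gamma_0=\Gamma_0'=0$,
\[
C(\mu,\nu)=\Eb(\Gamma_\mu-\Gamma'_\nu)_+,\qquad
c_k(t)=\begin{cases}C\big(\frac{k-t}2,\frac{k+t}2\big),&|t|\leq k,\\ (-t)_+,&|t|\geq k.\end{cases}
\]
By Lemma~\ref{lem:Y}, $c_k=\pi_{Y_k}$ for a symmetric variable $Y_k$ with values in $[-k,k]$. Both variables inside the absolute values in \eqref{eq:gamma} have mean $-t$, so \eqref{eq:gamma} says that $Y_s\preceq S$.

For $0<\mu<1$ the density of $\Gamma_\mu$ equals $\pi^{-1}\sin(\pi\mu)\int_1^\infty(z-1)^{-\mu}e^{-zx}\,dz$. Integrating gives
\begin{equation}\label{eq:mixture}
\Eb(\Gamma_\mu-\Gamma_\nu'-y)_+=\frac{\sin\pi\mu}{\pi}\int_1^\infty\frac{e^{-zy}\,dz}{(z-1)^\mu(z+1)^\nu z^2},\qquad 0<\mu<1,\quad \nu,y\geq0.
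\end{equation}

When $s=n+1$, Theorem~\ref{thm:gamma} and \eqref{eq:parity} give $\pi_S\geq\pi_{S_n}$ at the midpoints between the atoms of $S_n$. The remaining work is to fill in the other points. Weights close to $(1,\dots,1,0,\dots,0)$ are treated directly. For all other weights we show that $S$ dominates suitable multiples of both $Y_{n+2}$ and $S_{n+1}$, and that these two bounds together suffice.

\subsection{Proof of Theorem~\ref{thm:gamma}}
We use Stein's method. The identity in \eqref{eq:zerobias} below is the zero-bias identity of \citet{GR}. It has been applied to Khintchine inequalities by \citet{BMNO}, \citet{Yu} and \citet{TT}; the point here is the choice of test function. For $x>-s$ let
\[
R(x)=\int_0^\infty\frac{e^{-\lambda x}}{\cosh^s\lambda}\,d\lambda,\qquad
W(x)=\int_0^\infty\frac{e^{-\lambda x}\tanh\lambda}{\cosh^s\lambda}\,d\lambda.
\]
Integrating the derivative of $e^{-\lambda x}\cosh^{-s}\lambda$ gives $xR(x)+sW(x)=1$.

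Let $\mu=(s-t)/2$ and $\nu=(s+t)/2$. The variable $\Lambda=\frac12\log(\Gamma_\mu/\Gamma_\nu')$ is independent of $\Gamma_\mu+\Gamma_\nu'$ and has density proportional to $e^{-\lambda t}\cosh^{-s}\lambda$ on $\Rb$. Since $\Gamma_\mu-\Gamma_\nu'=(\Gamma_\mu+\Gamma_\nu')\tanh\Lambda$,
\[
c:=c_s(t)=\frac{sW(t)}{R(t)+R(-t)},\qquad c+t=\frac{sW(-t)}{R(t)+R(-t)}.
\]
Define
\[
\big(g(x),w(x)\big)=\begin{cases}\big(cR(-x),\ cW(-x)\big),&x\leq t,\\ \big(1-(c+t)R(x),\ (c+t)W(x)\big),&x\geq t.\end{cases}
\]
The preceding identities show that the two definitions agree at $t$ and that
\begin{equation}\label{eq:stein}
xg(x)-sw(x)=(x-t)_+-c,\qquad x\in\Rb.
\end{equation}
We claim that
\begin{equation}\label{eq:trap}
g(y)-g(x)\geq(y-x)\,\frac{w(x)+w(y)}2,\qquad 0\leq y-x\leq2.
\end{equation}
Write $y-x=2h$. By concavity of $\tanh$,
\[
e^{-\lambda x}-e^{-\lambda y}=\tanh(h\lambda)\,(e^{-\lambda x}+e^{-\lambda y})\geq h\tanh(\lambda)\,(e^{-\lambda x}+e^{-\lambda y}).
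\]
This proves \eqref{eq:trap} for $t\leq x$ and, after reflection, for $y\leq t$. In these two cases equality holds when $h=1$. If $x<t<y$, add the inequalities for $[x,t]$ and $[t,y]$ and use that $w$ is largest at $t$.

We may assume $a_i\geq0$. With $S^{(i)}=S-a_i\epsilon_i$, \eqref{eq:trap} gives
\begin{equation}\label{eq:zerobias}
\Eb\,Sg(S)=\sum_i\frac{a_i}2\,\Eb\big[g(S^{(i)}+a_i)-g(S^{(i)}-a_i)\big]\geq\sum_ia_i^2\,\Eb w(S)=s\,\Eb w(S).
\end{equation}
By \eqref{eq:stein}, $\pi_S(t)\geq c$. If $S=S_s$ and $t$ has the parity of $s$, then $t$ never lies strictly between $S^{(i)}-1$ and $S^{(i)}+1$, so equality holds. \qed

\subsection{Adding a larger coefficient}
Theorem~\ref{thm:gamma} works at the scale of the largest coefficient. The next result lets us apply it to the small coefficients only and then add the others one at a time, matching both the range and the variance parameter.

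\begin{proposition}\label{prop:step}
Let $k\geq2$, $1\leq a\leq3/2$ and $k(a-1)\leq a^2/2$. Define $B,K>0$ by $BK=k+a$ and $B^2K=k+a^2$. Then $k<K\leq k+1$ and
\[
BY_K\preceq Y_k+a\epsilon,
\]
where $\epsilon$ is a Rademacher variable independent of $Y_k$.
\end{proposition}

\begin{proof}
We have $K=(k+a)^2/(k+a^2)$. This exceeds $k$ because $a\leq2$, and is at most $k+1$ by Cauchy--Schwarz. Put $\Delta=a-1$ and $r=\sqrt{(k+a^2)/(k+1)}$, so that
\begin{equation}\label{eq:means}
1\leq\frac{k+a}{k+1}\leq r\leq B\leq a.
\end{equation}
By symmetry it suffices to prove, for $0\leq t<k+a$, that
\[
\Psi(t):=\tfrac12\big[c_k(t+a)+c_k(t-a)\big]\geq Bc_K(t/B).
\]

First suppose that $t<r(k-1)$. Let $x=t/r$, and let $L$ and $\delta\geq0$ be as in Lemma~\ref{lem:Y}(ii). The tangent lines of the convex function $c_k$ at $x\pm1$ give
\[
\Psi(t)\geq c_{k+1}(x)+(t-x)c_{k+1}'(x)+\Delta\delta=rc_{k+1}(x)+\Delta\delta-(r-1)L.
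\]
Since $k\Delta\leq a^2/2\leq(a+1)/2$, \eqref{eq:means} yields $(k+1)(r+1)\geq2k+1+a\geq(a+1)(k+\frac12)$. Hence
\[
r-1=\frac{\Delta(a+1)}{(k+1)(r+1)}\leq\frac{\Delta}{k+1/2}.
\]
As $L\leq(k+\frac12)\delta$, we obtain $\Psi(t)\geq rc_{k+1}(t/r)$. This is at least $Bc_K(t/B)$ by Lemma~\ref{lem:Y}(iii), because $r^2(k+1)=B^2K$.

Now suppose that $t\geq r(k-1)$. Put $m=(k+a-t)/2$, $\mu=m/B$ and $\nu=K-\mu$, so that $c_K(t/B)=C(\mu,\nu)$. By \eqref{eq:means}, $m\leq(k+a)/(k+1)$, and so $0<\mu\leq1$. The function $C$ is convex in its first argument and vanishes when that argument is zero. Therefore
\[
\Psi(t)\geq\tfrac12c_k(t-a)=\tfrac12C(m,k-m)\geq\tfrac12B\,C(\mu,k-m).
\]
Put $\rho=(1-\mu)/(k+5)$. Using $k\Delta\leq a^2/2$ and $m\geq\mu\geq a\mu/2$, we find
\[
(k-m)-(\nu-1)=\frac{\Delta(k\Delta-am)}{k+a^2}\leq\frac{\Delta a^2(1-\mu)}{2(k+a^2)}\leq\frac{9(1-\mu)}{16k+36}\leq\rho.
\]
Since $C$ decreases in its second argument, it remains to show that $C(\mu,\nu-1+\rho)\geq2C(\mu,\nu)$. By continuity we may assume $\mu<1$. The substitution $\xi=2/(z+1)$ in \eqref{eq:mixture}, followed by Jensen's inequality, gives
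\[
\frac{C(\mu,\nu-1+\rho)}{2C(\mu,\nu)}=2^{-\rho}\,\Eb\,\xi^{\rho-1}\geq\exp\big\{(1-\rho)\Eb(1-\xi)-\rho\log2\big\},
\]
where $\xi$ has density proportional to $\xi^K(1-\xi)^{-\mu}(2-\xi)^{-2}$ on $(0,1)$. This is proportional to the $\mathrm{Beta}(K+3,1-\mu)$ density times the decreasing function $[\xi(2-\xi)]^{-2}$. Hence
\[
\Eb(1-\xi)\geq\frac{1-\mu}{K+4-\mu}\geq\rho.
\]
Since $\rho\leq1/7<1-\log2$, the exponent is nonnegative.
\end{proof}

\subsection{Two criteria for dominating the walk}
Let $U$ be uniform on $[-1,1]$ and independent of the signs.

\begin{proposition}\label{prop:criteria}
Let $n\geq1$ and $s=n+1$.
\begin{enumerate}
\item[(i)] For $0\leq D\leq s$, one has $S_n\preceq(1-D/s)S_s+2DU$.
\item[(ii)] If $S_s\preceq V$ and $Y_{s+1}\preceq V$, then $\big(1+\frac1{2s}\big)S_n\preceq V$.
\end{enumerate}
\end{proposition}

\begin{proof}
For positive integers $\mu,\nu$ with $\mu+\nu=s$, put
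\[
t_0=\nu-\mu,\qquad\tau=t_0/s,\qquad q=\Pb(S_n>t_0),\qquad\ell=\Eb[S_n;\,S_n>t_0].
\]
The function $\pi_{S_n}(x)$ is the maximum of $0$, $-x$ and the $n$ lines $\ell-qx$. We may therefore fix $\mu,\nu$ and consider one line. With $P=\Pb(S_s=t_0)$,
\begin{equation}\label{eq:ql}
q=\Pb(S_s>t_0)+\frac\mu sP,\qquad\ell=2^{-n}\mu\binom n\mu=\frac{2\mu\nu}sP.
\end{equation}
The first formula follows from $\{S_n>t_0\}=\{S_s>t_0\}\cup\{S_s=t_0,\ \epsilon_s=-1\}$. The second is de Moivre's identity $\sum_{i<\mu}(n-2i)\binom ni=\mu\binom n\mu$.

(i) Let $F=\{S_s>t_0\}\cup\{S_s=t_0,\ U>\tau\}$. Since $\Pb(U>\tau)=\mu/s$, we have
\[
\Pb(F)=q,\qquad\Eb[S_s;F]=\Eb[S_s;\,S_n>t_0]=\ell,\qquad\Eb[U;F]=\frac{1-\tau^2}4P=\frac\ell{2s}.
\]
Thus $V=(1-D/s)S_s+2DU$ satisfies $\pi_V(x)\geq\Eb[V-x;F]=\ell-qx$.

(ii) We must show that $\pi_V(x)+qx\geq(1+\frac1{2s})\ell$ for all $x$. It is enough to prove
\begin{equation}\label{eq:cell}
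c_{s+1}(x)+qx\geq\Big(1+\frac1{2s}\Big)\ell,\qquad|x-t_0|\leq1.
\end{equation}
Indeed, by \eqref{eq:ql} the convex function $\pi_{S_s}(x)+qx$ is smallest at $t_0$. Also $\pi_{S_s}(t_0\pm1)=c_{s+1}(t_0\pm1)$, by \eqref{eq:parity} and the equality case of Theorem~\ref{thm:gamma}. So \eqref{eq:cell} and $S_s\preceq V$ cover the range $|x-t_0|\geq1$.

Write $x=t_0+d$, where by continuity we may assume $|d|<1$. Take independent variables
\[
X=\Gamma_\mu-\Gamma_\nu',\qquad T\overset{d}{=}\Gamma_{(1-d)/2}-\Gamma'_{(1+d)/2},
\]
so that $c_{s+1}(x)=\Eb(X+T)_+$ and $\Eb T=-d$. By \eqref{eq:parity} and Theorem~\ref{thm:gamma} again, $\Eb X_+=\ell-qt_0$.

Realize $\Gamma_\mu$ and $\Gamma_\nu'$ as arrival times of two independent unit Poisson processes. Then $X>0$ exactly when fewer than $\mu$ of the first $n$ arrivals belong to the first process, so $\Pb(X>0)=q$. Splitting according to the sign of $X$ gives
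\begin{equation}\label{eq:split}
c_{s+1}(x)+qx-\ell=\Eb\big[(T-|X|)_+;\,X<0\big]+\Eb\big[(-T-|X|)_+;\,X>0\big].
\end{equation}

For $1\leq j\leq\nu$, the second process has had exactly $\nu-j$ arrivals at time $\Gamma_\mu$ with probability $2^{j-s}\binom{n-j}{\mu-1}$. On this event $-X$ is gamma with shape $j$. For $z\geq1$ and $\xi=2/(z+1)\leq1$, it follows that
\[
\Eb\big[e^{-z|X|};\,X<0\big]=\frac\ell{2\mu}\sum_{j=1}^\nu w_j\xi^j,\qquad w_j=\binom{n-j}{\mu-1}\Big/\binom n\mu.
\]
The $w_j$ sum to one, and $\sum_{j>i}w_j=\binom{n-i}\mu/\binom n\mu\leq(\nu/s)^i$ for $0\leq i\leq\nu$. Comparison with the geometric law of ratio $\nu/s$ gives $\sum_jw_j\xi^j\geq\mu\xi/(s-\nu\xi)$, that is,
\[
\Eb\big[e^{-z|X|};\,X<0\big]\geq\frac{\ell}{s(z-\tau)}=\frac\ell s\int_0^\infty e^{-zy}e^{\tau y}\,dy.
\]
Exchanging $\mu$ and $\nu$ gives the same bound on $\{X>0\}$, with $-\tau$ in place of $\tau$. By \eqref{eq:mixture}, both functions $y\mapsto\Eb(\pm T-y)_+$ on $[0,\infty)$ are positive mixtures of $e^{-zy}$ with $z\geq1$. Hence the right-hand side of \eqref{eq:split} is at least
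\[
\frac\ell s\,\Eb\int_0^\infty\big[(T-y)_+e^{\tau y}+(-T-y)_+e^{-\tau y}\big]dy=\frac\ell s\cdot\frac{\Eb e^{\tau T}-1+d\tau}{\tau^2}.
\]
For $\tau=0$ the last fraction is read as $\Eb T^2/2$, which is at least $1/2$. For $\tau\neq0$ it is at least $1/2$ by Lemma~\ref{lem:scalar}, since $\Eb e^{\tau T}=(1-\tau)^{-(1-d)/2}(1+\tau)^{-(1+d)/2}$. This proves \eqref{eq:cell}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The maximum in \eqref{eq:max} is convex in each column sum. So \eqref{eq:max} follows from \eqref{eq:cx} by replacing the independent columns one at a time.

We prove \eqref{eq:cx} for $S=\sum_{i=1}^ma_i\epsilon_i$ by induction on $m$ and, for fixed $m$, by downward induction on $n$. The statement is vacuous when $n\geq m$. Put $s=n+1$. After shrinking, reordering and changing signs, we may assume that
\[
1\geq a_1\geq\dots\geq a_m\geq0,\qquad\sum_ia_i^2=s.
\]
In particular $m\geq s$ and $a_s>0$. Let
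\[
D=\sum_{i\leq s}(1-a_i),\qquad v=\sum_{i>s}a_i^2=\sum_{i\leq s}(1-a_i^2)\geq(1+a_s)D.
\]

\paragraph{Case 1. $v\geq4D^2$.}
By Lemma~\ref{lem:uniform}, $2DU\preceq\sum_{i>s}a_i\epsilon_i$. With \eqref{eq:average} this gives $(1-D/s)S_s+2DU\preceq S$, and Proposition~\ref{prop:criteria}(i) applies.

\paragraph{Case 2. $v<4D^2$.}
Here $D>(1+a_s)/4\geq a_s/2$. The continuous function $b\mapsto\sum_ia_i^2/\max\{a_i,b\}$ equals $s$ at $b=1$. At $b=a_s$ it equals
\[
s-D+v/a_s\geq s+D/a_s>s+\tfrac12.
\]
So it takes the value $A=\sqrt{s(s+1)}$ at some $b\in(a_s,1)$. Let $j\leq s-1$ be the number of coefficients larger than $b$, and define the real number $k$ by $kb^2=\sum_{i>j}a_i^2$. Then
\begin{equation}\label{eq:Ab}
\sum_{i\leq j}a_i+kb=A,\qquad\sum_{i\leq j}a_i^2+kb^2=s.
\end{equation}
By Cauchy--Schwarz, $j+k\geq A^2/s=s+1$, and thus $k\geq2$. Moreover $kb^2\geq s-j\geq1$ and $kb(1-b)\leq A-s<1/2$, which gives $b>2/3$. Put
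\[
\beta=s/A=\sqrt{s/(s+1)},
\]
and note that $b\leq\beta$ by \eqref{eq:Ab}. We shall prove
\begin{equation}\label{eq:both}
\beta Y_{s+1}\preceq S\qquad\text{and}\qquad\beta S_s\preceq S.
\end{equation}
Since $\beta(1+\frac1{2s})\geq1$, Proposition~\ref{prop:criteria}(ii) with $V=S/\beta$ then gives $S_n\preceq S$.

For the first relation define, for $0\leq i\leq j$,
\[
A_i=kb+\sum_{i<r\leq j}a_r,\qquad v_i=kb^2+\sum_{i<r\leq j}a_r^2,\qquad b_i=\frac{v_i}{A_i},\qquad k_i=\frac{A_i^2}{v_i}.
\]
We claim that $k_i\geq2$ and $b_iY_{k_i}\preceq\sum_{r>i}a_r\epsilon_r$. For $i=j$ we have $(b_j,k_j)=(b,k)$, and the claim is Theorem~\ref{thm:gamma}. Suppose it holds for some $i\geq1$. The number $b_i$ is a weighted mean of $b,a_{i+1},\dots,a_j$, so $2/3<b_i\leq a_i$. Hence $x=b_i/a_i$ lies in $[b_i,1]$, and
\[
k_ix(1-x)\leq k_ib_i(1-b_i)=A_i-v_i\leq A-s<\tfrac12.
\]
Thus Proposition~\ref{prop:step} applies with parameters $k_i$ and $a=1/x$. It gives $k_{i-1}>k_i$ and
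\[
b_{i-1}Y_{k_{i-1}}\preceq b_iY_{k_i}+a_i\epsilon_i,
\]
which proves the claim for $i-1$. As $b_0=\beta$ and $k_0=s+1$, the first relation in \eqref{eq:both} follows.

For the second, the sum $b^{-1}\sum_{i>j}a_i\epsilon_i$ has coefficients at most $1$ and variance $k\geq(s-j)+1$. It dominates $S_{s-j}$ by the induction hypothesis: if $j\geq1$ it has fewer than $m$ terms, and if $j=0$ it has $m$ terms and $s-j>n$. With $\eta=j+k-s$, \eqref{eq:average} now gives
\[
\frac{A-\eta b}{s}\,S_s=\frac{a_1+\dots+a_j+(s-j)b}{s}\,S_s\preceq S.
\]
For $b\leq a\leq1$ one has $b(1-a^2)\leq(1+b)a(1-a)$. Therefore
\[
\eta b=b\sum_{i\leq j}(1-a_i^2)+kb(1-b^2)\leq(1+b)(A-s)\leq A(1-\beta^2)=\beta.
\]
Since $A=(s+1)\beta$, we get $(A-\eta b)/s\geq\beta$. This proves \eqref{eq:both} and the theorem. \qed

\appendix
\section{Proofs of Auxiliary Results}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $n+1$ coefficients equal to $b=\sqrt{v/(n+1)}<1$. By symmetry and \eqref{eq:parity},
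\[
\Eb|t+bS_{n+1}|=\Eb\max\{t,b|S_{n+1}|\}<\Eb\max\{t,|S_{n+1}|\}=\Eb|t+S_{n+1}|=\Eb|t+S_n|.
\]
The inequality is strict because $|S_{n+1}|=n+1>t$ with positive probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The upper bound $1$ is clear, and so is the lower bound when $n=1$. For $n\geq2$, Theorem~\ref{thm:main} gives $M_*(n,p)\geq M(n-1,p)$. By \eqref{eq:average}, $(1-1/n)S_n\preceq S_{n-1}$, so $M(n-1,p)\geq(1-1/n)M(n,p)$. For $p=1$ and odd $n$, take $n+1$ coefficients equal to $\sqrt{n/(n+1)}$ and use $\Eb|S_{n+1}|=\Eb|S_n|$.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}\label{lem:Y}
The functions $C$ and $c_k$ have the following properties.
\begin{enumerate}
\item[(i)] $C(\mu,\nu)$ is convex in $\mu$ and nonincreasing in $\nu$. For $k>0$, $c_k$ is differentiable on $(-k,k)$, and $c_k=\pi_{Y_k}$ for a symmetric variable $Y_k$ with $|Y_k|\leq k$.
\item[(ii)] For $k\geq2$ and $|x|<k-1$, one has $c_{k+1}(x)=\frac12[c_k(x+1)+c_k(x-1)]$ and $L\leq(k+\frac12)\delta$, where
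\[
L=c_{k+1}(x)-xc_{k+1}'(x),\qquad\delta=\tfrac12\big[c_k'(x+1)-c_k'(x-1)\big].
\]
\item[(iii)] If $2<N_1\leq N_2$, then $Y_{N_1}/\sqrt{N_1}\preceq Y_{N_2}/\sqrt{N_2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=\Gamma_\mu-\Gamma'_\nu$, $N=\mu+\nu$ and $t=\nu-\mu$, with $\mu,\nu>0$. We use the exponential integrals $I_m(x)=\int_1^\infty e^{-|x|y}y^{-m}\,dy$, which are even in $x$. For $x>0$ they satisfy
\[
I_1'=-e^{-x}/x,\qquad I_{m+1}'=-I_m,\qquad xI_m=e^{-x}-mI_{m+1}.
\]
Also $I_2\leq2I_3\leq3I_4$, because the laws $(m-1)y^{-m}dy$ on $[1,\infty)$ decrease stochastically in $m$.

(i) The gamma process has L\'evy measure $e^{-y}dy/y$, so
\[
\partial_\mu C=\Eb\int_0^\infty\big[(X+y)_+-X_+\big]\frac{e^{-y}}y\,dy,\qquad
\partial_\nu C=\Eb\int_0^\infty\big[(X-y)_+-X_+\big]\frac{e^{-y}}y\,dy.
\]
The first integrand is nondecreasing in $X$ and the second is nonpositive, which gives the claims about $C$. Adding and subtracting the two formulas,
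\begin{equation}\label{eq:derivs}
\partial_Nc_N(t)=\tfrac12\Eb I_2(X),\qquad-c_N'(t)=\Eb h(X),
\end{equation}
where $h=I_2/2$ on $(-\infty,0]$ and $h=1-I_2/2$ on $[0,\infty)$. The function $h$ increases from $0$ to $1$, and $X$ decreases stochastically in $t$. Hence the continuous function $c_N$ is convex on $\Rb$. It equals $(-t)_+$ outside $(-N,N)$ and satisfies $c_N(-t)=c_N(t)+t$. Its distributional second derivative is therefore the required symmetric law.

For the remaining parts let $N>2$. The density $f$ of $X$ is bounded, and for $x>0$,
\[
f(x)=\frac{e^{-x}}{\Gamma(\mu)\Gamma(\nu)}\int_0^\infty(1+x/y)^{\mu-1}y^{N-2}e^{-2y}\,dy.
\]
The same formula with exponent $\nu-1$ in place of $\mu-1$ gives $f(-x)$. So $f(-x)\geq f(x)$ if $t\geq0$. Moreover $e^x[f(x)+f(-x)]$ increases on $(0,\infty)$, since $z^{\mu-1}+z^{\nu-1}=2z^{(N-2)/2}\cosh(\frac t2\log z)$ increases for $z\geq1$.

The transform $\varphi(z)=\Eb e^{zX}=(1-z)^{-\mu}(1+z)^{-\nu}$ satisfies $(1-z^2)\varphi'=(Nz-t)\varphi$. By Fourier inversion,
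\begin{equation}\label{eq:gstein}
N\,\Eb u'(X)=\Eb\big[X(u-u'')(X)\big]+t\,\Eb u(X)
\end{equation}
for bounded smooth $u$ with bounded derivatives. The two functions $u$ used below are bounded, continuous and smooth away from $0$, with $u'(x)=O(\log(1/|x|))$ and $xu''(x)=O(1)$ near $0$. Since $f$ is bounded, \eqref{eq:gstein} extends to them by mollification. For $u=h$ we have $h'=I_1/2$ and $x(h-h'')=x_++I_3$. Thus \eqref{eq:derivs} and \eqref{eq:gstein} give
\begin{equation}\label{eq:L}
c_N(t)-tc_N'(t)=\tfrac N2\Eb I_1(X)-\Eb I_3(X).
\end{equation}

(ii) Take $N=k+1$ and $t=x$, so that $\mu,\nu>1$. Removing one exponential summand and integrating by parts gives
\[
\Eb\psi(\Gamma_{\mu-1}-\Gamma_\nu')=\Eb(\psi-\psi')(X),\qquad\Eb\psi(\Gamma_\mu-\Gamma_{\nu-1}')=\Eb(\psi+\psi')(X),
\]
both for $\psi(y)=y_+$ and for $\psi=h$. The first choice proves the stated identity, and the second gives $\delta=\frac12\Eb I_1(X)$. By \eqref{eq:L}, it remains to show that $\Eb(4I_3-I_1)(X)\geq0$.

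For $z>0$ the function
\[
e^{2z}(4I_3-I_1)(z)=\int_1^\infty e^{z(2-y)}(4-y^2)y^{-3}\,dy
\]
increases from $-\infty$ to $\infty$. So $4I_3-I_1$ changes sign once on $(0,\infty)$, from negative to positive, say at $z_0$. Since $e^z[f(z)+f(-z)]$ increases,
\[
\Eb(4I_3-I_1)(X)\geq e^{z_0}[f(z_0)+f(-z_0)]\int_0^\infty e^{-z}(4I_3-I_1)(z)\,dz.
\]
The last integral equals $4(\log2-\frac12)-\log2=3\log2-2>0$.

(iii) By symmetry, it suffices to show for fixed $x\geq0$ that $N^{-1/2}c_N(x\sqrt N)$ is nondecreasing in $N>2$. It vanishes when $N\leq x^2$. For $N>x^2$ put $t=x\sqrt N$. By \eqref{eq:derivs} and \eqref{eq:L},
\[
2N^{3/2}\frac d{dN}\frac{c_N(x\sqrt N)}{\sqrt N}=N\,\Eb\big(I_2-\tfrac12I_1\big)(X)+\Eb I_3(X).
\]
Let $u(y)=-\operatorname{sgn}(y)(I_3-\frac12I_2)(y)$, which is continuous at $0$. Then $u'=I_2-\frac12I_1$ and $y(u-u'')=3I_4-I_3-I_2$. By \eqref{eq:gstein}, the last display equals
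\[
\Eb(3I_4-I_2)(X)+t\int_0^\infty\big(I_3-\tfrac12I_2\big)(y)\,[f(-y)-f(y)]\,dy,
\]
and both terms are nonnegative.
\end{proof}

\begin{lemma}\label{lem:uniform}
If $Z$ is a Rademacher sum with variance $v$, then $\sqrt v\,U\preceq Z$.
\end{lemma}

\begin{proof}
We may assume $v=1$. Then $\Eb Z^4\leq3$, and so $\Eb|Z|^3\leq\sqrt3$. For $0\leq t<1$, Cauchy--Schwarz gives
\[
(1-t^2)^2\leq\big[\Eb(Z^2-t^2)_+\big]^2\leq\Eb(|Z|-t)_+\cdot\Eb\big[|Z|(|Z|+t)^2\big]\leq2\pi_Z(t)\cdot2(1+t)^2.
\]
Thus $\pi_Z(t)\geq(1-t)^2/4=\pi_U(t)$. The case $t\geq1$ is trivial, and $t<0$ follows by symmetry.
\end{proof}

\begin{lemma}\label{lem:scalar}
For $|d|<1$ and $|\tau|<1$,
\[
(1-\tau)^{-(1-d)/2}(1+\tau)^{-(1+d)/2}\geq1-d\tau+\tau^2/2.
\]
\end{lemma}

\begin{proof}
Both sides are positive. Let $G(\tau)$ be the logarithm of the left side divided by the right side. Then
\[
G'(\tau)=\frac{\tau(3\tau-2d)(\tau-d)}{2(1-\tau^2)(1-d\tau+\tau^2/2)},
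\]
so $G$ attains its minimum at $0$ or at $d$. We have $G(0)=0$ and
\[
G(d)=\sum_{m\geq1}\gamma_md^{2m},\qquad\gamma_m=\frac1m\Big(\frac1{2^m}-\frac1{4m-2}\Big).
\]
The $\gamma_m$ are nonnegative for $m\leq3$ and negative for $m\geq4$, and their sum is $\log2-\log2=0$. Hence $G(d)\geq d^6\sum_m\gamma_m=0$.
\end{proof}

\end{document}
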